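\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\Mean}{\mathsf{Mean}}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\credit}{\mathit{credit}}
\newcommand{\debt}{\mathit{debt}}

\title{No Stopping Criterion for Concurrent Reachability Games with One Round of Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Value iteration on finite concurrent reachability games has a stopping criterion, and the values of these games are algebraic and can be approximated in polynomial time. We show that all of this fails if one player observes the play one round late. With randomized strategies and any fixed non-zero delay, the values of finite games with rational transition probabilities are exactly the left-computably enumerable reals in $[0,1]$. Deterministic transitions suffice to obtain all of them. Value iteration still converges from below, but there is a single game on which no computable sequence of upper bounds converges to the value. Moreover, for every rational $\varepsilon\in(0,\frac12)$ it is undecidable whether the value is $\varepsilon$ or $1-\varepsilon$. The proof uses the delay to enforce linear inequalities between probabilities in consecutive rounds. These inequalities simulate a counter machine even when each of them is relaxed by a constant factor.
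\end{abstract}

\section{Introduction}

In a \emph{concurrent stochastic game} \cite{Everett,AHK}, two players repeatedly choose moves at the same time, and each pair of moves determines a distribution over successor states. Player $\R$ wants to reach a target and player $\Sa$ wants to prevent this. The usual way to solve such a game is \emph{value iteration} (VI), whose $k$-th iterate is the value of the game cut off after $k$ rounds. The iterates converge to the value from below. To trust the result, one needs a \emph{stopping criterion}, which tells when the remaining error is small.

Stopping criteria based on converging upper bounds were found for Markov decision processes (MDP) \cite{BCC,HM} and then for turn-based games \cite{KKKW}. Eisentraut, K\v ret\'insk\'y and Rotar \cite{EKR} proposed one for concurrent games, for both VI and \emph{strategy iteration} (SI). Grobelna, K\v ret\'insk\'y and Weininger \cite{GKW} showed that the proposed upper bounds need not converge and gave a correct criterion for VI. Recently, approximating the value was placed in TFNP \cite{AC} and then in polynomial time \cite{ACIT}.

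Passing from turn-based to concurrent games hides one move of the opponent from a player. We ask what happens if one more move is hidden, that is, if a player learns the outcome of each round one round late. Such a \emph{delay} arises whenever sensing or communication takes time, and games with delay go back to Scarf and Shapley \cite{SS}. Their imperfect information is very limited, since every move and every state becomes public after a fixed number of rounds. With one player \cite{KE}, or for sure winning with pure strategies \cite{CFL}, the delay can be removed by adding a finite queue to the state.

We show that with two players and randomized strategies, one round of delay makes the value uncomputable. Among games with a fixed delay, therefore, ordinary concurrent games are the only class that has a stopping criterion. We also determine which numbers occur as values: all those in $[0,1]$ that some algorithm can approach from below.

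\paragraph*{Our Approach}
The game is played in episodes. In an episode, $\R$ walks through a finite graph, while $\Sa$ waits and at some point fires one of finitely many symbols. At any time $\R$ may issue a challenge. Because of the delay, $\Sa$ makes two moves before he sees it. A challenge can therefore test a linear inequality between the firing probabilities of two consecutive rounds. These probabilities act as real-valued registers, although nothing stays hidden for more than two rounds. An undecided episode is followed by a new one, so only the ratio between the winning chances of the two players matters, however small these chances are.

The main difficulty is that the inequalities are not enforced exactly. If $\Sa$ concedes slightly higher odds, every inequality is relaxed by a constant factor, and after $t$ steps a register may be wrong by a factor exponential in $t$. This ruins the usual encoding of a counter value $c$ by a probability $2^{-c}$. We instead let $\R$ choose a very large number $N$, and encode a counter by two registers whose logarithms are about $\pm\log\log\cdots\log N$. The counter value determines the \emph{number} of iterated logarithms. Taking one more logarithm can be checked by linear inequalities in a side branch of the graph, so the time needed for the check causes no error in the main computation. For a halting computation and large $N$, the errors are too small to confuse two counter values. Finally, the simulated machine can be made to measure the relaxation factor itself, which lets us prescribe the value exactly.

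For finite games with rational transition probabilities and randomized strategies, we obtain the following.
\begin{itemize}
\item For every fixed non-zero delay, of either player or of both, the values are exactly the left-computably enumerable reals in $[0,1]$ (Corollary~\ref{cor:values}).
\item For every such delay, VI has no stopping criterion for any tolerance below~$1$, and the value cannot be approximated within any error below $\frac12$. This holds for games with deterministic transitions (Corollary~\ref{cor:gap}).
\item If $\Sa$ is delayed by one round and $\R$ is not, finite-memory safety strategies (with deterministic memory updates) can be almost worthless in a game that $\Sa$ wins with probability close to $1$. Hence SI over such strategies cannot converge to the value in general (Theorem~\ref{thm:memory}).
\end{itemize}

\paragraph*{Further Related Work}
Scarf and Shapley \cite{SS} derive functional equations for games with delay. Individual games have been analysed in detail, among them the bomber--battleship game with a two-move lag (see \cite{Ferguson}) and Gleason's game, in which no strategy with bounded recall is optimal \cite{FS}. Our challenges have the same timing as the bomb in the former game. Shmaya \cite{Shmaya} proves determinacy for Borel objectives when all moves are eventually observed. In synthesis, games under delayed control were introduced in \cite{CFL}. Fr\"anzle, Kr\"oger, Winter and Zimmermann \cite{FKWZ} study randomized strategies for them and show that every rational number in $[0,1]$ is the optimal winning probability of some $\omega$-regular game.

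Inapproximability is well known for probabilistic automata and partially observable MDP \cite{CL,MHC}. The idea of amplifying a ratio of small probabilities by restarting comes from that line of work. Those proofs keep the state hidden for an unbounded time, as does the undecidability proof for co-B\"uchi games with random revelations in \cite{BFG}. A fixed delay rules this out. We also use two standard devices: describing a strategy by its realization probabilities \cite{vS}, and replacing chance by a lottery that the players control jointly (see \cite{CDGH}).

\section{Stochastic Games with Delay}

We write $\NN=\{0,1,2,\dots\}$. A delayed player need not know the current state, so all moves are available in all states.

\begin{definition}[Concurrent Game]
A \emph{game} is a tuple $G=(S,M_\R,M_\Sa,T,s_0,\Reach)$. Here $S$ is a finite set of states, $M_\R$ and $M_\Sa$ are finite non-empty sets of moves, $T$ assigns to each $(s,a,b)\in S\times M_\R\times M_\Sa$ a distribution over $S$ with rational probabilities, $s_0$ is the initial state, and $\Reach\subseteq S$ is the target. The game is \emph{deterministic} if each $T(s,a,b)$ is concentrated on one state.
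\end{definition}

A \emph{sink} is a state that is never left. We assume that all states in $\Reach$ are sinks.

\paragraph*{Semantics.}
In round $t\in\NN$, the players choose $a_t\in M_\R$ and $b_t\in M_\Sa$, and $s_{t+1}$ is drawn from $T(s_t,a_t,b_t)$. The \emph{record} of round $t$ is $(a_t,b_t,s_{t+1})$. A \emph{delay} is a pair $d=(d_\R,d_\Sa)\in\NN^2$. In round $t$, player $p$ knows his or her own earlier moves and the records of all rounds up to $t-1-d_p$. A \emph{strategy} maps this information to a distribution over moves. We write $\rho$ for strategies of $\R$ (she) and $\sigma$ for strategies of $\Sa$ (he). Both players have perfect recall, so these strategies are equivalent to mixtures of pure ones \cite{Kuhn}. The delay $(0,0)$ gives ordinary concurrent games.

\paragraph*{Reachability and Safety Objectives.}
Let $\Diamond\Reach$ be the event that the play visits $\Reach$. The \emph{value} under delay $d$ is
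\[
\val_d(G)=\sup_\rho\inf_\sigma\mathbb P^{\rho,\sigma}(\Diamond\Reach).
\]
A strategy $\sigma$ \emph{concedes} the probability $\sup_\rho\mathbb P^{\rho,\sigma}(\Diamond\Reach)$. Without delay, the value is a coordinate of the least fixpoint of the Bellman operator \cite{AM}. It is thus definable in the ordered field of reals, and hence algebraic.

\paragraph*{End Components.}
A game \emph{has an end component} if there is a non-empty set $C$ of non-sink states such that at each $s\in C$ some pair of moves has all its successors in $C$. A minimal such set is strongly connected, as the usual definition requires.

\paragraph*{Computability.}
A real $\alpha$ is \emph{left-computably enumerable} (left-c.e.) if some program enumerates the rationals smaller than $\alpha$. We call this a \emph{program for} $\alpha$. Equivalently, $\alpha$ is the limit of a computable non-decreasing sequence of rationals. There are left-c.e.\ reals in $(0,1)$ that are not computable \cite{Specker}.

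\section{Value Iteration}

\subsection{Lower Bound}

Let $L^k$ be the value, under delay $d$, of the game in which $\R$ must reach the target within $k$ rounds. Without delay, this is the $k$-th iterate of VI at $s_0$. The following fact is standard, and we prove it in Appendix~\ref{app:finite} for completeness.

\begin{theorem}\label{thm:lower}
The numbers $L^k$ are rational, non-decreasing in $k$, and computable from $G$, $d$ and $k$. Moreover,
\[
\lim_{k\to\infty}L^k=\val_d(G)=\min_\sigma\sup_\rho\mathbb P^{\rho,\sigma}(\Diamond\Reach).
\]
\end{theorem}

A \emph{stopping criterion with tolerance $\tau$} for delay $d$ is an algorithm that, given $G$, returns some $k$ with $\val_d(G)-L^k\le\tau$. We place no restriction on how it finds $k$.

\subsection{Upper Bound}

\paragraph*{Games without End Components.}
Let $U^k$ be the value of the $k$-round game that $\R$ wins unless the play enters a sink outside $\Reach$. Then $L^k\le\val_d(G)\le U^k$. As in the delay-free case \cite{EKR,GKW}, this bound suffices when there are no end components. The proof is also in Appendix~\ref{app:finite}.

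\begin{theorem}\label{thm:noEC}
Let $G$ have $n$ states, least positive transition probability $p$, and no end component. Then $U^k-L^k\le(1-p^n)^{\lfloor k/n\rfloor}$ under every delay.
\end{theorem}

\paragraph*{General Games.}
Without delay, the upper bound can be repaired inside end components by deflating it \cite{GKW}. Our main theorem implies that no repair is possible under delay.

\begin{theorem}[Prescribing the Value]\label{thm:main}
There is an algorithm that, given a delay $d\ne(0,0)$, rationals $0<r_0<r_1<1$ and a program for a left-c.e.\ real $\alpha\in(r_0,r_1]$, constructs a deterministic game $G$ with $\val_d(G)=\alpha$.
\end{theorem}

\begin{corollary}\label{cor:values}
Fix $d\neq(0,0)$. The values of games under delay $d$ are exactly the left-c.e.\ reals in $[0,1]$, and each is the value of a deterministic game. In particular, there is a deterministic game whose value is not the limit of any computable sequence of rational upper bounds.
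\end{corollary}

\begin{proof}
Values are left-c.e.\ by Theorem~\ref{thm:lower}. The converse is trivial for $0$ and $1$, and follows from Theorem~\ref{thm:main} otherwise. A left-c.e.\ real that is the limit of a computable sequence of upper bounds is computable, so any non-computable one gives the last claim.\qed
\end{proof}

\begin{corollary}\label{cor:gap}
Fix $d\ne(0,0)$. Given a rational $\varepsilon\in(0,\frac12)$ and a Turing machine, one can construct a deterministic game whose value under $d$ is $1-\varepsilon$ if the machine halts and $\varepsilon$ otherwise. Consequently, already for deterministic games:
\begin{enumerate}
\item there is no stopping criterion with any tolerance $\tau<1$;
\item no algorithm approximates the value within any fixed error below $\frac12$;
\item for no rational $\varepsilon\in(0,\frac12)$ does a computably enumerable set contain all games of value $\varepsilon$ and no game of value $1-\varepsilon$.
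\end{enumerate}
\end{corollary}

\begin{proof}
Enumerate the rationals below $\varepsilon$ and, once the machine halts, also those below $1-\varepsilon$. Apply Theorem~\ref{thm:main} with $r_0=\varepsilon/2$ and $r_1=1-\varepsilon$. For (1), take $\varepsilon<(1-\tau)/2$. The returned $k$ satisfies $L^k>\varepsilon$ exactly if the machine halts. For (2), take $\varepsilon$ so small that the error is below $\frac12-\varepsilon$, and compare the output with $\frac12$. A set as in (3) would let us enumerate the non-halting machines.\qed
\end{proof}

By item (3), no sound and complete system of checkable certificates for approximate upper bounds exists.

\paragraph*{Systems of Inequalities.}
The proof of Theorem~\ref{thm:main} passes through infinite linear programs that are described by finite graphs.

\begin{definition}[System]\label{def:system}
A \emph{system} consists of a finite set $X$ of \emph{registers} with a distinguished register $u$, a finite directed multigraph with a root vertex, and a finite set of inequalities $f\le g$ for each edge. Here $f$ and $g$ are linear forms with non-negative rational coefficients in the variables $x$ and $x'$, for $x\in X$.

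A \emph{node} is a finite path $v$ from the root. Its length is $|v|$, and the empty path is $o$. For $\kappa>0$, a \emph{$\kappa$-solution} assigns a vector $\xi_v\in\mathbb R_{\ge0}^X$ to each node so that $\xi_o(u)>0$ and
\[
f(\xi_v,\xi_{ve})\le\kappa\cdot g(\xi_v,\xi_{ve})
\]
for every node $ve$ and every inequality $f\le g$ of its last edge $e$. The solution is \emph{$B$-bounded} if $\xi_o(u)=1$ and $\xi_v(x)\le B^{|v|}$ for all $v$ and $x$.
\end{definition}

Unprimed variables thus refer to the node before the edge and primed ones to the node after it. A positive multiple of a $\kappa$-solution is a $\kappa$-solution, and a $\kappa$-solution is a $\kappa'$-solution for all $\kappa'\ge\kappa$.

The first proposition says that the least feasible factor $\kappa$ determines the odds of a game.

\begin{proposition}\label{prop:game}
Given a system, an integer $B\ge2$ and a rational $\kappa_0>0$, one can construct a game $G$ such that for every real $\kappa\ge1$:
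\begin{enumerate}
\item if there is a $B$-bounded $\kappa$-solution, then $\val_{(0,1)}(G)\le\kappa_0\kappa/(1+\kappa_0\kappa)$;
\item if there is no $\kappa$-solution, then $\val_{(0,1)}(G)\ge\kappa_0\kappa/(1+\kappa_0\kappa)$.
\end{enumerate}
\end{proposition}

\begin{example}
Take one vertex with one loop, labelled $u\le u'$ and $2u'\le u$. A $\kappa$-solution requires $\kappa^2\ge2$, and $\xi_v(u)=2^{-|v|/2}$ is a $2$-bounded $\sqrt2$-solution. For $\kappa_0=1$, the game has value $\sqrt2/(1+\sqrt2)$.
\end{example}

The second proposition is the core of the proof. It says that the least feasible factor can be any left-c.e.\ real greater than $1$.

\begin{proposition}\label{prop:system}
Given an integer $B\ge2$ and a program for a left-c.e.\ real $\gamma$ with $1<\gamma\le B^{1/6}$, one can construct a system that has a $B$-bounded $\gamma$-solution and no $\kappa$-solution for any $\kappa<\gamma$.
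\end{proposition}

The third removes chance and adjusts the delay.

\begin{proposition}\label{prop:delay}
Given a game $G$ and a delay $d\ne(0,0)$, one can construct a deterministic game $G'$ with $\val_d(G')=\val_{(0,1)}(G)$.
\end{proposition}

Propositions~\ref{prop:game} and~\ref{prop:delay} are proved in Appendix~\ref{app:game}, and Proposition~\ref{prop:system} in Appendix~\ref{app:system}.

\begin{proof}[of Theorem~\ref{thm:main}]
Put $\kappa_0=r_0/(1-r_0)$ and $\phi(\kappa)=\kappa_0\kappa/(1+\kappa_0\kappa)$. The function $\phi$ is an increasing bijection from $(0,\infty)$ to $(0,1)$ with $\phi(1)=r_0$. Let $\gamma=\phi^{-1}(\alpha)>1$. A positive rational $q$ is below $\gamma$ exactly if $\phi(q)<\alpha$, so we have a program for $\gamma$. Choose an integer $B\ge\phi^{-1}(r_1)^6$. Propositions~\ref{prop:system} and~\ref{prop:game} give a game whose value under delay $(0,1)$ is at most $\phi(\gamma)$, and at least $\phi(\kappa)$ for every $\kappa\in[1,\gamma)$. Its value is therefore $\alpha$. Now apply Proposition~\ref{prop:delay}.\qed
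\end{proof}

\section{Strategy Iteration}

SI obtains upper bounds by improving a strategy of $\Sa$ and computing what it concedes. Without delay, $\Sa$ has optimal memoryless strategies \cite{Parthasarathy}. We show that under delay even finite memory does not come close.

Consider the delay $(0,1)$. A \emph{finite-memory} strategy of $\Sa$ is a deterministic finite automaton with a distribution over $M_\Sa$ attached to each state. The probabilities may be arbitrary reals. After each round, the automaton reads what $\Sa$ has just learned: his own move and the record of the previous round, if there is one.

\begin{theorem}\label{thm:memory}
For every rational $\varepsilon\in(0,\frac12)$ there is a deterministic game $G$ with $\val_{(0,1)}(G)=\varepsilon$ in which every finite-memory strategy of $\Sa$ concedes at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
Fix a game and an automaton, and treat the attached probabilities as unknowns. Player $\R$ knows everything the automaton has read. She therefore faces a finite MDP whose states consist of the game state, the last record and the automaton state. Its transition probabilities are linear in the unknowns.

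The maximal reachability probabilities of a finite MDP form the least non-negative vector that equals $1$ on the target and does not increase in expectation under any move. Hence the statement that some choice of the unknowns concedes less than $1-\varepsilon$ is an existential sentence over the reals, and is decidable \cite{Tarski}. By trying all automata, we can enumerate the games in which some finite-memory strategy concedes less than $1-\varepsilon$. None of them has value $1-\varepsilon$. By Corollary~\ref{cor:gap}(3), some deterministic game of value $\varepsilon$ is not among them.\qed
\end{proof}

\section{Conclusion and Future Work}

Under any fixed non-zero delay, VI converges from below, and this is the only restriction on which numbers in $[0,1]$ are values. Sound approximation under delay thus needs further assumptions, such as the absence of end components. Our games use many moves per player, since each register is a move of $\Sa$. We leave open whether a stopping criterion exists for one round of delay when each player has only two moves.

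\appendix

\section{Proofs for the Finite-Horizon Bounds}\label{app:finite}

\begin{proof}[of Theorem~\ref{thm:lower}]
In the $k$-round game, each player has finitely many pure strategies. So $L^k$ is the value of a computable rational matrix game, and both players have optimal strategies in it. Clearly $L^k\le L^{k+1}\le\val_d(G)$. Let $L=\lim_kL^k$.

The strategies of $\Sa$ form a countable product of simplices, which is compact. Let $\Sigma_k$ be the set of those against which $\R$ reaches the target within $k$ rounds with probability at most $L$. These sets are closed, non-empty and decreasing, so some $\sigma$ lies in all of them. This $\sigma$ concedes at most $L$. Every strategy concedes at least $\val_d(G)\ge L$, and both equalities follow.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:noEC}]
Every non-empty set of non-sink states contains a state at which each pair of moves leaves the set with positive probability. Removing such states one at a time orders the non-sink states so that, under each pair of moves, every state goes to an earlier state or a sink with probability at least $p$. After any history and under any strategies, a sink is thus reached within $n$ rounds with probability at least $p^n$. The payoffs that define $L^k$ and $U^k$ differ only if no sink is reached within $k$ rounds. This has probability at most $(1-p^n)^{\lfloor k/n\rfloor}$.\qed
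\end{proof}

\section{Correctness Proof for the Games}\label{app:game}

\subsection{From a System to a Game}

We prove Proposition~\ref{prop:game}. Put $\eta=1/(2B|X|)$. We write $f_x$ and $f_{x'}$ for the coefficients of $x$ and $x'$ in a linear form $f$.

The moves of $\Sa$ are \emph{wait} and \emph{fire $x$}, for $x\in X$. The moves of $\R$ are the edges of the system, its inequalities, and an additional move $\star$. The states are the initial state $\mathsf{start}$, a state $\langle a\rangle$ for each move $a$ of $\R$, and two sinks $\mathsf{win}$ and $\mathsf{lose}$. The target is $\{\mathsf{win}\}$.

Let $\mathsf{bet}(y,z)$ be the distribution that gives probability $\beta\kappa_0y$ to $\mathsf{win}$, probability $\beta z$ to $\mathsf{lose}$, and the rest to $\mathsf{start}$. The rational $\beta>0$ is chosen so small that all bets in Table~\ref{tab:game} are distributions. At non-sink states, every case not listed in the table leads to $\mathsf{start}$.

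\begin{table}[ht]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
State & Move of $\R$ & Move of $\Sa$ & Successor\\
\midrule
$\mathsf{start}$ & edge $e$ leaving the root & any & $\langle e\rangle$\\
$\mathsf{start}$ & $\star$ & any & $\langle\star\rangle$\\
$\langle\star\rangle$ & any & fire $u$ & $\mathsf{bet}(\eta,1)$\\
$\langle\star\rangle$ & any & any other & $\mathsf{bet}(\eta,0)$\\
$\langle e\rangle$ & edge $e'$ starting where $e$ ends & wait & $\langle e'\rangle$\\
$\langle e\rangle$ & inequality $f\le g$ of $e$ & wait & $\langle f\le g\rangle$\\
$\langle e\rangle$ & inequality $f\le g$ of $e$ & fire $x$ & $\mathsf{bet}(\eta f_x,\eta g_x)$\\
$\langle f\le g\rangle$ & any & fire $x$ & $\mathsf{bet}(f_{x'},g_{x'})$\\
\bottomrule
\end{tabular}
\medskip
\caption{Transitions of the game.}\label{tab:game}
\end{table}

An \emph{episode} begins at each visit to $\mathsf{start}$ and lasts until the next visit to $\mathsf{start}$ or to a sink. We number its rounds from $0$. The move of $\Sa$ in round $0$ has no effect, and firing in any later round ends the episode. A \emph{challenge} is a sequence of moves of $\R$ that is either $\star$ alone, or a node $ve$ followed by an inequality of $e$.

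For $p=(p_v(x))_{v,x}$ with entries in $[0,1]$ and a challenge $j$, define
\begin{align*}
W_j(p)&=\beta\kappa_0\eta, & Q_j(p)&=\beta\,p_o(u) &&\text{if }j=\star,\\
W_j(p)&=\beta\kappa_0\,f(\eta p_v,p_{ve}), & Q_j(p)&=\beta\,g(\eta p_v,p_{ve}) &&\text{if }j=(ve,f\le g).
\end{align*}

Fix a strategy $\sigma$ under delay $(0,1)$ and the history before an episode. For a node $v$, let $p_v(x)$ be the probability that $\sigma$ waits in rounds $1,\dots,|v|$ and fires $x$ in round $|v|+1$, when the first $|v|$ moves of $\R$ are $v$. This number does not depend on her later moves. Indeed, in round $|v|+1$ player $\Sa$ has seen the records only up to round $|v|-1$, and these are determined by the fixed history, by $v$ and by his own moves. We call $p$ the \emph{firing probabilities}.

\begin{lemma}\label{lem:episode}
If $\R$ plays the challenge $j$, the episode ends in $\mathsf{win}$ with probability $W_j(p)$ and in $\mathsf{lose}$ with probability $Q_j(p)$.
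\end{lemma}

\begin{proof}
For $j=\star$, the bet takes place in round $1$, where $\Sa$ fires $u$ with probability $p_o(u)$. Let $j=(ve,f\le g)$. Then $\R$ plays the inequality in round $|v|+1$. With probability $p_v(x)$, player $\Sa$ fires $x$ in that round, which gives $\mathsf{bet}(\eta f_x,\eta g_x)$. With probability $p_{ve}(x)$, he fires $x$ in the next round, which gives $\mathsf{bet}(f_{x'},g_{x'})$. In all other cases the play returns to $\mathsf{start}$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:game}]
Put $\lambda=\kappa_0\kappa$. Under the substitution $p_v=\eta^{|v|+1}\xi_v$, the condition
\begin{equation}\label{eq:odds}
W_j(p)\le\lambda\,Q_j(p)
\end{equation}
becomes $f(\xi_v,\xi_{ve})\le\kappa g(\xi_v,\xi_{ve})$ for $j=(ve,f\le g)$. For $j=\star$ it becomes $\xi_o(u)\ge1/\kappa$.

\emph{Part 1.} Let $\xi$ be a $B$-bounded $\kappa$-solution and $p_v=\eta^{|v|+1}\xi_v$. Then \eqref{eq:odds} holds for all $j$. Along any path, the entries of $p$ sum to at most $|X|\eta\sum_{t\ge0}(\eta B)^t\le\frac12$.

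Player $\Sa$ looks at the last visit to $\mathsf{start}$ that he knows of. Suppose the moves of $\R$ that he has seen since then form a node $v$, and he has not fired after round $0$ of that episode. Then he fires $x$ with probability
\[
p_v(x)\Big/\Big(1-\sum_{w\text{ proper prefix of }v}\ \sum_{y\in X}p_w(y)\Big).
\]
Otherwise he waits. From round $1$ of an episode on, he knows when it began. So his firing probabilities are $p$, whatever happened before the episode and whatever he played in round $0$.

Condition on this earlier history and on his move in round $0$. Within the episode, a pure strategy of $\R$ amounts to a single sequence of moves, because the episode continues only while $\Sa$ waits. If the sequence does not begin with a challenge, the episode reaches no sink. Otherwise Lemma~\ref{lem:episode} and \eqref{eq:odds} apply. Summing over the episodes and averaging over pure strategies gives
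\[
\mathbb P(\Diamond\mathsf{win})\le\lambda\,\mathbb P(\Diamond\mathsf{lose})\le\lambda\,\big(1-\mathbb P(\Diamond\mathsf{win})\big)
\]
for every strategy of $\R$. Hence the value is at most $\lambda/(1+\lambda)$.

\emph{Part 2.} Suppose there is no $\kappa$-solution. Then every $p$ with entries in $[0,1]$ violates \eqref{eq:odds} for some $j$. These $p$ form a compact product space, and each $D_j=W_j-\lambda Q_j$ is an affine function of finitely many coordinates. By compactness, there are a finite set $J$ of challenges and $\mu>0$ with $\max_{j\in J}D_j(p)\ge\mu$ for all $p$. By the minimax theorem, applied to the finitely many coordinates involved, there is a distribution $\pi$ on $J$ with
\[
\sum_{j\in J}\pi(j)D_j(p)\ge\mu\qquad\text{for all }p.
\]

Player $\R$ is not delayed. At the beginning of each episode, she draws a fresh challenge from $\pi$ and plays it. Fix any $\sigma$. By Lemma~\ref{lem:episode}, given any history before an episode, its probabilities $W$ and $Q$ of ending in $\mathsf{win}$ and $\mathsf{lose}$ satisfy $W\ge\lambda Q+\mu$. Every episode is finite and $W\ge\mu$, so a sink is reached almost surely. Summing over the episodes gives
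\[
\mathbb P(\Diamond\mathsf{win})\ge\lambda\,\mathbb P(\Diamond\mathsf{lose})=\lambda\,\big(1-\mathbb P(\Diamond\mathsf{win})\big).
\]
Hence the value is at least $\lambda/(1+\lambda)$.\qed
\end{proof}

\subsection{Removing Chance and Changing the Delay}

Proposition~\ref{prop:delay} follows by applying the next two lemmas in turn. In both, we show that each player can guarantee in $G'$ whatever he or she can guarantee in $G$. By Theorem~\ref{thm:lower}, the values are then equal.

\begin{lemma}
For every game $G$ one can construct a deterministic game $G'$ with $\val_{(0,1)}(G')=\val_{(0,1)}(G)$.
\end{lemma}

\begin{proof}
Let $D$ be a common denominator of the transition probabilities. Choose a function $F$ such that $F(s,a,b,c)$ has distribution $T(s,a,b)$ when $c$ is uniform in $\mathbb Z_D$. In $G'$, the moves are pairs $(a,i)$ and $(b,j)$ with $i,j\in\mathbb Z_D$, and the successor is $F(s,a,b,i+j)$.

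Let $\R$ follow a strategy $\rho$ of $G$ and choose each $i_t$ uniformly and independently. Let $\sigma'$ be any strategy in $G'$. Then $c_t=i_t+j_t$ is uniform and independent of the earlier rounds and of $(a_t,b_t,j_t)$. Player $\Sa$ can imitate $\sigma'$ in $G$. When he receives the record of round $t$, he draws $c_t$ uniformly among the $c$ with $F(s_t,a_t,b_t,c)=s_{t+1}$, and passes $i_t=c_t-j_t$ to $\sigma'$. Drawing $s_{t+1}$ first and $c_t$ afterwards gives the same joint distribution as drawing $c_t$ first. So the states have the same distribution in both games, and $\R$ keeps the guarantee of $\rho$. The same argument applies with the players exchanged.\qed
\end{proof}

\begin{lemma}
For every deterministic game $G$ and every $d\ne(0,0)$ one can construct a deterministic game $G'$ with $\val_d(G')=\val_{(0,1)}(G)$.
\end{lemma}

\begin{proof}
Let $P=d_\R+d_\Sa\ge1$. The game $G'$ takes the move of $\Sa$ in round $Pt$ as $b_t$, and the move of $\R$ in round $Pt+d_\R$ as $a_t$. It ignores all other moves. It stores $b_t$ until $a_t$ arrives and then performs the $t$-th transition of $G$. Finitely many states suffice for this.

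When choosing $a_t$, player $\R$ has the records up to round $Pt-1$. So she knows $b_i$ exactly for $i\le t-1$. When choosing $b_t$, player $\Sa$ knows $a_i$ exactly if $Pi+d_\R\le Pt-1-d_\Sa$, that is, for $i\le t-2$. The states in the records are determined by the moves in the records. Apart from ignored moves, both players thus have exactly the information that they have in $G$ under delay $(0,1)$. A player keeps any guarantee from $G$ by playing a fixed move in the ignored rounds and disregarding the opponent's ignored moves.\qed
\end{proof}

\section{Correctness Proof for the Systems}\label{app:system}

We prove Proposition~\ref{prop:system}. Throughout, $1\le\kappa\le B^{1/6}$, and $s\in\{+1,-1\}$ denotes a sign. The \emph{height} of a register $x$ at a node $v$ is $\hgt(x)=\log_B\xi_v(x)$, with $\log_B0=-\infty$. The factor $\kappa$ adds at most $\frac16$ to a height. The height of a sum of two registers exceeds the larger of their heights by at most $1$.

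\subsection{Means and Logarithms}

To \emph{test} an inequality in unprimed variables at a vertex, we add an edge with this label from the vertex to a new vertex without outgoing edges.

A \emph{gadget} attached to a vertex $q$ is a new part of the graph that is entered by one edge from $q$ and never left. It \emph{admits} a vector $\xi$ if the following holds. Whenever a node $v$ ending in $q$ carries $\xi$, the nodes that continue $v$ into the gadget can be given vectors so that all inequalities of the gadget hold with factor $1$, and all entries at distance $t$ from $v$ are at most $B^t\max_x\xi(x)$. Different gadgets at $q$ lead to disjoint sets of nodes, so these choices do not interfere. When we define vectors, registers that we do not mention are $0$.

The gadget $\Mean(z;x,y)$ has one main vertex, with the following edges and test:
\begin{center}
\begin{tabular}{l@{\qquad}l}
entry: & $z\le z'$,\quad $x'\le x$,\quad $y'\le y$;\\
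one loop for each sign $s$: & $z\le z'$,\quad $x'\le B^sx$,\quad $y'\le B^{-s}y$;\\
test: & $z\le x+y$.
\end{tabular}
\end{center}

\begin{lemma}\label{lem:mean}
\begin{enumerate}
\item $\Mean(z;x,y)$ admits every vector with $\hgt(z)\le\frac12(\hgt(x)+\hgt(y))$.
\item Consider a $\kappa$-solution and a node at which the gadget is attached. Let $a\le b$ be reals. If one of $x,y$ has height at most $a$ and the other at most $b$, then $\hgt(z)\le\frac13(a+2b)+3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Satisfy the inequalities of the entry and the loops with equality. Then $z$ and $xy$ stay constant, and $z\le\sqrt{xy}\le x+y$.

(2) By symmetry, let $\hgt(x)\le a$ and $\hgt(y)\le b$. Follow the entry edge and then $k=\lfloor(b-a)/2\rfloor$ loops with $s=+1$. Since $a+k\le b-k$, both $x$ and $y$ now have height at most $b-k+\frac{k+1}6$. The height of $z$ has dropped by at most $\frac{k+1}6$. By the test, its original height is at most
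\[
b-k+\tfrac{k+1}3+1+\tfrac16=b-\tfrac23k+\tfrac32\le\tfrac13(a+2b)+3,
\]
where we used $k\ge(b-a)/2-1$.\qed
\end{proof}

Taking the mean with a register of height $0$ halves a height. The next gadget counts repeated halvings. For $a\ge0$ put
\[
\lg a=\max_{k\in\NN}\ \min(k,2^{-k}a).
\]
Then $0\le\lg a\le a/2$, and for every $k\in\NN$,
\begin{equation}\label{eq:lg}
\min(k,2^{-k}a)\le\lg a\le\max(k,2^{-k}a).
\end{equation}
The second inequality holds because $\min(i,2^{-i}a)$ is at most $k$ for $i\le k$, and at most $2^{-k}a$ for $i\ge k$.

The gadget $\Log^s(z;x)$ uses $u$ and three auxiliary registers $r,w,\bar w$. It has one main vertex, with:
\begin{center}
\begin{tabular}{l@{\qquad}l}
entry: & $z\le z'$,\quad $u'\le u$,\quad $r'\le u$,\quad $w'\le x$;\\
loop: & $z\le z'$,\quad $u'\le u$,\quad $r'\le B^sr$,\quad $w'\le\bar w$;\\
attached gadget: & $\Mean(\bar w;w,u)$;\\
test: & $z\le r+w$.
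\end{tabular}
\end{center}

\begin{lemma}\label{lem:log}
\begin{enumerate}
\item For $a\ge0$, the gadget $\Log^s(z;x)$ admits every vector with $\hgt(u)=0$, $\hgt(x)=sa$ and $\hgt(z)=s\lg a$.
\item There is an absolute constant $a_0$ with the following property. Consider a $\kappa$-solution and a node at which $\Log^s(z;x)$ is attached. If $\hgt(u)\le\theta$ and $\hgt(x)\le\theta+sa$ for reals $\theta$ and $a\ge a_0$, then
\[
\hgt(z)\le\theta+4\ln a\ \text{ for }s=+1,\qquad
\hgt(z)\le\theta-\tfrac14\ln a\ \text{ for }s=-1.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_k$ be the node reached by the entry edge and $k$ loops.

(1) Keep $z$ and $u$ constant. At $v_k$, give $r$, $w$ and $\bar w$ the heights $sk$, $s2^{-k}a$ and $s2^{-k-1}a$. The inequalities of the entry and the loop hold with equality. The attached gadget admits this vector by Lemma~\ref{lem:mean}(1). The test holds because \eqref{eq:lg} gives $s\lg a\le\max(sk,s2^{-k}a)$ for both signs. The bound on the entries holds since $r\le B^ku$, and $w$ and $\bar w$ are at most the larger of the original $x$ and $u$.

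(2) By rescaling the solution, assume $\theta=0$. Put $\theta_k=(k+1)/6$. At $v_k$ we have $\hgt(u)\le\theta_k$ and $\hgt(r)\le\theta_k+sk$. Define
\[
\omega_k=(2/3)^ka+9\ \text{ for }s=+1,\qquad \omega_k=-3^{-k}a+\tfrac92\ \text{ for }s=-1.
\]
We claim that $\hgt(w)\le\theta_k+\omega_k$ at $v_k$, where for $s=-1$ we assume $\omega_0,\dots,\omega_{k-1}\le0$. The entry edge gives this for $k=0$. For the step, apply Lemma~\ref{lem:mean}(2) at $v_k$ with the bounds $\theta_k$ and $\theta_k+\omega_k$. It bounds $\hgt(\bar w)-\theta_k$ by $\frac23\omega_k+3$ for $s=+1$, and by $\frac13\omega_k+3$ for $s=-1$. Both expressions equal $\omega_{k+1}$, and the loop adds at most $\frac16$. This proves the claim.

On the way to $v_k$, the height of $z$ drops by at most $\theta_k$. The test at $v_k$ therefore bounds its original height by
\[
\max(sk,\omega_k)+2\theta_k+1+\tfrac16=\max(sk,\omega_k)+\tfrac k3+\tfrac32 .
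\]
For $s=+1$, take $k=\lceil\log_{3/2}a\rceil$. Then $\omega_k\le10$, and the bound is $\frac43\log_{3/2}a+O(1)$. This is at most $4\ln a$ for large $a$. For $s=-1$, take $k=\lfloor\frac12\log_3a\rfloor$. For large $a$ and all $i\le k$, we have $\omega_i\le-\sqrt a+\frac92\le-k$. The bound is then $-\frac13\log_3a+O(1)$, which is at most $-\frac14\ln a$ for large $a$.\qed
\end{proof}

\subsection{Simulating a Counter Machine}

The set
\[
E=\{(m,n)\in\NN^2 : B^n<\gamma^{2(m+n)+3}\}
\]
can be enumerated using the program for $\gamma$. Hence we can construct a counter machine that halts on input $(m,n)$ exactly if $(m,n)\in E$ \cite{Minsky}.

We remove its finite control as follows. Assume that the initial and the halting location differ. Give every location except the initial one its own counter, which is $1$ while the machine is at that location and $0$ otherwise. The result is a machine with counters $1,\dots,h$ and a vector $\delta(\zeta)\in\{-1,0,1\}^h$ for each $\zeta\subseteq\{1,\dots,h\}$, where $\delta_i(\zeta)\ge0$ for $i\in\zeta$. One step changes the configuration $c\in\NN^h$ to
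\[
c'=c+\delta(\zeta(c)),\qquad\text{where }\zeta(c)=\{i\in\{1,\dots,h\}:c_i=0\}.
\]
Let counter $h$ belong to the halting location. Started in $(m,n,0,\dots,0)$, the machine reaches a configuration with $c_h>0$ exactly if $(m,n)\in E$. We add a reference counter $0$, with $c_0=0$ and $\delta_0(\zeta)=0$ throughout.

\paragraph*{The System.}
There are four \emph{principal} vertices: $\mathsf{root}$, $\mathsf{grow}$, $\mathsf{read}$ and $\mathsf{run}$. Counter $i\in\{0,\dots,h\}$ is represented by two registers $x_i^+$ and $x_i^-$. We also write $x_i^{s,0}$ for $x_i^s$. The remaining registers are $u$, $\credit$, $\debt$, the auxiliary registers of the gadgets, and those introduced in the following list.
\begin{itemize}
\item At $\mathsf{read}$ and at $\mathsf{run}$, attach $\Log^s(x_i^{s,k};x_i^{s,k-1})$ for all $i$, $s$ and $k=1,\dots,5$.
\item At $\mathsf{run}$, attach $\Mean(\zero_j;x_j^+,x_0^{-,1})$ and $\Mean(\pos_j;x_j^-,x_0^{+,1})$ for $j=1,\dots,h$.
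\item At $\mathsf{run}$, for all $i$, $s$ and $\zeta\subseteq\{1,\dots,h\}$, test
\begin{equation}\label{eq:select}
t_{i,\zeta}^s\le x_i^{s,\,3+2\delta_i(\zeta)},\qquad
t_{i,\zeta}^s\le\zero_j\ \ (j\in\zeta),\qquad
t_{i,\zeta}^s\le\pos_j\ \ (j\notin\zeta),
\end{equation}
where $j$ ranges over $1,\dots,h$.
\item At $\mathsf{run}$, test
\begin{equation}\label{eq:final}
\debt\le\zero_h .
\end{equation}
\end{itemize}
The edges between the principal vertices are given in Table~\ref{tab:system}.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Edge & $u$ & Counters (all $i$, $s$) & Other\\
\midrule
$\mathsf{root}\to\mathsf{grow}$ & $u\le u'$ & $(x_i^s)'\le u$ & \\
loop at $\mathsf{grow}$ & $u\le u'$ & $(x_i^s)'\le B^sx_i^s$ & \\
$\mathsf{grow}\to\mathsf{read}$ & $u'\le u$ & $(x_i^s)'\le x_i^s$ & $\credit'\le u$,\ \ $u\le\debt'$\\
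loop $j\in\{1,2\}$ & $u'\le u$ & $(x_i^s)'\le x_i^{s,5}$ if $i=j$ & $\credit'\le B^{1-j}\credit$\\
\quad at $\mathsf{read}$ & & $(x_i^s)'\le x_i^{s,3}$ if $i\ne j$ & $\debt\le\debt'$\\
$\mathsf{read}\to\mathsf{run}$ & $u'\le u$ & $(x_i^s)'\le x_i^s$ & $\debt\le\credit+\debt'$\\
loop at $\mathsf{run}$ & $u'\le u$ & $(x_i^s)'\le\sum_\zeta t_{i,\zeta}^s$ & $\debt\le\debt'$\\
\bottomrule
\end{tabular}
\medskip
\caption{Edges between the principal vertices.}\label{tab:system}
\end{table}

A node ending in $\mathsf{read}$ or $\mathsf{run}$ determines the following data.
\begin{itemize}
\item $N$ is its number of loops at $\mathsf{grow}$.
\item $m$ and $n$ are its numbers of loops $1$ and $2$ at $\mathsf{read}$.
\item $c$ is the configuration obtained from $(m,n,0,\dots,0)$ by one machine step for each loop at $\mathsf{run}$.
\item $\ell$ is three times its total number of loops at $\mathsf{read}$ and $\mathsf{run}$, and $\ell_i=\ell+2c_i$.
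\end{itemize}
The intended height of $x_i^s$ is $s$ times the $\ell_i$-fold iterated logarithm of $N$. Loop $j$ at $\mathsf{read}$ increases $\ell_j$ by $5$ and every other $\ell_i$ by $3$. The loop at $\mathsf{run}$ changes $\ell_i$ to
\begin{equation}\label{eq:level}
\ell_i'=\ell_i+3+2\delta_i(\zeta(c))=\ell+3+2c_i'\ \ge\ \ell+3 .
\end{equation}
The registers $\credit$ and $\debt$ compare $\kappa$ with the threshold encoded by $(m,n)$. If $\kappa$ is below it, some debt remains, and \eqref{eq:final} demands that the machine does not halt.

\subsection{A Solution with Factor $\gamma$}

\begin{lemma}\label{lem:complete}
The system has a $B$-bounded $\gamma$-solution.
\end{lemma}

\begin{proof}
Put $u=1$ at all nodes that end in a principal vertex. After $N$ loops at $\mathsf{grow}$, give $x_i^s$ the height $sN$. Define $N_0=N$ and $N_{k+1}=\lg N_k$, so that $0\le N_{k+1}\le N_k/2$. At nodes ending in $\mathsf{read}$ or $\mathsf{run}$, put
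\[
\hgt(x_i^{s,k})=sN_{\ell_i+k}\qquad(0\le k\le5).
\]
At nodes ending in $\mathsf{run}$, also put
\[
\hgt(\zero_j)=\tfrac12(N_{\ell_j}-N_{\ell+1}),\qquad
\hgt(\pos_j)=\tfrac12(N_{\ell+1}-N_{\ell_j}).
\]
Give $t_{i,\zeta(c)}^s$ the height $sN_{\ell_i'}$, and put $t_{i,\zeta}^s=0$ for $\zeta\ne\zeta(c)$.

All attached gadgets admit these vectors, by Lemmas~\ref{lem:mean}(1) and~\ref{lem:log}(1). The inequalities for $u$ and for the counters in Table~\ref{tab:system} hold with equality.

The tests \eqref{eq:select} are trivial for $\zeta\ne\zeta(c)$. For $\zeta=\zeta(c)$, the first holds with equality, and $\hgt(t_{i,\zeta}^s)\le N_{\ell+3}$ by \eqref{eq:level}. If $c_j=0$, then $\ell_j=\ell$ and
\begin{equation}\label{eq:zero}
\hgt(\zero_j)\ge\tfrac12N_{\ell+1}\ge N_{\ell+3}\ge0 .
\end{equation}
If $c_j>0$, then $\ell_j\ge\ell+2$ and
\[
\hgt(\pos_j)\ge\tfrac12(N_{\ell+1}-N_{\ell+2})\ge\tfrac12N_{\ell+2}\ge N_{\ell+3}.
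\]
So the other tests in \eqref{eq:select} hold as well. Up to here, the factor $1$ has been enough.

At nodes ending in $\mathsf{read}$, put
\[
\credit=\gamma^{m+n+1}B^{-n},\qquad\debt=\gamma^{-(m+n+1)}.
\]
This satisfies the inequalities of all edges into $\mathsf{read}$ with factor $\gamma$. At nodes ending in $\mathsf{run}$, put $\debt=0$ if $(m,n)\in E$, and $\debt=1$ otherwise. The inequality $\debt\le\debt'$ of the loop at $\mathsf{run}$ then holds. It remains to check the edge $\mathsf{read}\to\mathsf{run}$ and the test \eqref{eq:final}.
\begin{description}
\item[Case $(m,n)\in E$:] By the definition of $E$, we have $\debt\le\gamma\cdot\credit$ before the edge. The test is trivial.
\item[Case $(m,n)\notin E$:] On the edge, $\debt\le1=\debt'$. The counter $c_h$ stays $0$ forever, so the test follows from \eqref{eq:zero}.
\end{description}

At a node $v$ ending in a principal vertex, every entry is at most $B^{|v|}$, because $N$ and $m+n+1$ are at most $|v|$ where they are defined, and $\gamma\le B$. By the definition of admitting a vector, this bound extends to the gadgets.\qed
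\end{proof}

\subsection{No Solution with a Smaller Factor}

\begin{lemma}\label{lem:sound}
The system has no $\kappa$-solution with $\kappa<\gamma$.
\end{lemma}

\begin{proof}
Suppose it has one. We may assume $\kappa\ge1$. The fractions $n/(2(m+n)+3)$ are dense in $[0,\frac12]$, and $0\le\log_B\kappa<\log_B\gamma\le\frac16$. So we can fix $m,n$ with
\begin{equation}\label{eq:choice}
\kappa^{2(m+n)+3}<B^n<\gamma^{2(m+n)+3}.
\end{equation}
Then $(m,n)\in E$, and the machine reaches $c_h>0$ after some number $H$ of steps.

For each $N$, consider the path that takes $N$ loops at $\mathsf{grow}$, then $m$ loops $1$ and $n$ loops $2$ at $\mathsf{read}$, and then $H$ loops at $\mathsf{run}$. Let $v_0$ be its last node that ends in $\mathsf{grow}$, and let $v_1,\dots,v_K$ be the subsequent nodes. The number $K=m+n+H+2$ does not depend on $N$. We show that the test \eqref{eq:final} fails at $v_K$ when $N$ is large.

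The inequalities $u\le\kappa u'$ before $v_0$ imply that $u>0$ at $v_0$. For each $N$, rescale the solution so that $u=1$ at $v_0$. Then $\hgt(u)\le(N+1)/6$ at the root, and hence
\begin{equation}\label{eq:start}
\hgt(x_i^s)\le sN+\tfrac13(N+1)\qquad\text{at }v_0 .
\end{equation}
At each of $v_0,\dots,v_K$ we have $\hgt(u)\le\theta$, where $\theta=K/6$.

\paragraph*{The debt stays large.}
At the last node ending in $\mathsf{read}$, we have $\credit\le\kappa^{m+n+1}B^{-n}$ and $\debt\ge\kappa^{-(m+n+1)}$. The edge to $\mathsf{run}$ and the $H$ loops there give
\begin{equation}\label{eq:debt}
\debt\ge\kappa^{-H}\big(\kappa^{-(m+n+2)}-\kappa^{m+n+1}B^{-n}\big)\qquad\text{at }v_K .
\end{equation}
The right-hand side is independent of $N$, and it is positive by \eqref{eq:choice}.

\paragraph*{Types.}
Put $\Lambda_0=N$ and $\Lambda_{k+1}=\ln\Lambda_k$. For fixed $k$, this is defined for all large $N$. As $N\to\infty$, we have $\Lambda_k\to\infty$ and $\Lambda_{k+1}=o(\Lambda_k)$.

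Fix a register and one of the positions $v_0,\dots,v_K$, and regard the height there as a function of $N$. The register has \emph{type $(+,k)$} if, for some constant $C>0$, its height is at most $C\Lambda_k$ for all large $N$. It has \emph{type $(-,k)$} if, for some constant $C>0$, its height is at most $-C\Lambda_k$ for all large $N$. Types are upper bounds, and they obey four rules.
\begin{description}
\item[(T1)] Type $(-,k)$ implies type $(s,k')$ for both signs $s$ and all $k'\ge k$.
\item[(T2)] If a register is at most $\kappa$ times the sum of a fixed number of registers of type $(s,k)$, then it has type $(s,k)$.
\item[(T3)] If $\Log^s(z;x)$ is attached and $x$ has type $(s,k)$, then $z$ has type $(s,k+1)$.
\item[(T4)] If $\Mean(z;x,y)$ is attached, one of $x,y$ has type $(-,k)$, and the other has type $(+,k')$ with $k'>k$, then $z$ has type $(-,k)$.
\end{description}
Rules (T1) and (T2) are immediate from the definition. For (T3), apply Lemma~\ref{lem:log}(2) with the constant $\theta\ge0$ above and $a=C\Lambda_k$, and note that $\ln a=\Lambda_{k+1}+O(1)$. Rule (T4) follows from Lemma~\ref{lem:mean}(2) and $\Lambda_{k'}=o(\Lambda_k)$.

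\paragraph*{The counters keep their types.}
We claim that $x_i^s$ has type $(s,\ell_i)$ at each of $v_1,\dots,v_K$, for all $i$ and $s$. At $v_1$, all $\ell_i$ are $0$, and the claim follows from \eqref{eq:start} and (T2).

Assume the claim at some position. By (T3), the register $x_i^{s,k}$ has type $(s,\ell_i+k)$ there. With (T2), this settles the step along a loop at $\mathsf{read}$ and along the edge to $\mathsf{run}$.

Now let the node end in $\mathsf{run}$. The register $x_0^{s,1}$ has type $(s,\ell+1)$, so (T4) gives the following for $j=1,\dots,h$:
\begin{equation}\label{eq:false}
\begin{aligned}
&\text{if }c_j>0,\text{ then }\ell_j\ge\ell+2\text{ and }\zero_j\text{ has type }(-,\ell+1);\\
&\text{if }c_j=0,\text{ then }\ell_j=\ell\text{ and }\pos_j\text{ has type }(-,\ell).
\end{aligned}
\end{equation}
Let $\zeta\ne\zeta(c)$. Then some $j\in\zeta$ has $c_j>0$, or some $j\notin\zeta$ has $c_j=0$. By \eqref{eq:select}, \eqref{eq:false}, (T1) and (T2), the register $t_{i,\zeta}^s$ has type $(-,\ell+1)$. By (T1) and \eqref{eq:level}, it also has type $(s,\ell_i')$. For $\zeta=\zeta(c)$, it has type $(s,\ell_i')$ by the first test in \eqref{eq:select}. So all summands in the inequality $(x_i^s)'\le\sum_\zeta t_{i,\zeta}^s$ have type $(s,\ell_i')$, and (T2) completes the induction.

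\paragraph*{The contradiction.}
At $v_K$ we have $c_h>0$. By \eqref{eq:false}, the register $\zero_h$ has type $(-,\ell+1)$ there, so it tends to $0$ as $N\to\infty$. The test \eqref{eq:final} requires $\debt\le\kappa\cdot\zero_h$. For large $N$, this contradicts \eqref{eq:debt}.\qed
\end{proof}

The system is computable from $B$ and the program for $\gamma$. Lemmas~\ref{lem:complete} and~\ref{lem:sound} therefore prove Proposition~\ref{prop:system}.

\end{document}
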